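# THE PRICE OF THE IDEAL SPHERICAL WINDOW AT A TYPICAL POINT

Claude

*Autonomous unpublished manuscript*

An estimator of a density on $\mathbb R^k$ is compared, point by point, with the ideal window, which balances the variance against the largest bias at smaller radii. At a prescribed point, choosing the window from the data is known to cost a factor $\log n$ in mean squared error. For the uniform and Epanechnikov kernels and their standard polynomial relatives, we show that the cost at a typical point is of order $\log\log n$, in every dimension and with no smoothness assumption. Precisely, for densities between $1/2$ and $3/2$ on the unit cube, the best factor attainable outside a proportion $\varepsilon$ of the points has exact order $\log\log n+\log(1/\varepsilon)$, provided $\varepsilon\ge 1/n$ is bounded away from $1$. A single window rule loses only $O(\log\log n)$ for every bounded density, at almost every point where the density is positive. For the Gaussian kernel, in contrast, the cost is at least a power of $\log n$ on a third of the cube.

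*AMS subject classifications.* 62G07, 62G20, 62C20.

*Key words and phrases.* Multivariate density estimation, local bandwidth, oracle inequality, spherical means, wave equation, Poissonization.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^k$. A kernel estimator of $f(x)$ needs a window, and the best window depends on $f$. Woodroofe (1970) and Krieger and Pickands (1981) showed that a pilot estimate of it loses nothing asymptotically when the bias has a known order and a nonzero leading coefficient; see also Abramson (1982). Krieger and Pickands used spherical windows in any dimension and treated the estimator as a process indexed by the size of the window. For integrated squared error and one window for all $x$, Stone (1984) dispensed with smoothness altogether.

At a point this has a price. Lepski (1990) and Brown and Low (1996) showed that unknown smoothness costs a logarithmic factor. Local rules that come within a factor $\log n$ of an ideal window were given by Lepski, Mammen and Spokoiny (1997) and Lepski and Spokoiny (1997) for white noise, and by Gach, Nickl and Spokoiny (2013) and Goldenshluger and Lepski (2014) for densities. Cai and Low (2005) removed the logarithm from worst-case rates over Hölder classes by averaging the risk over a neighborhood. Brown, Low and Zhao (1997) showed that limits for a fixed $f$ can hide superefficiency, so that bounds uniform in $f$ are desirable.

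The classical lower bounds put the difficulty at a point chosen in advance. They do not say at how many points one density can be difficult. We settle this, up to constants, for the usual polynomial kernels on the ball. Section 2 states the results. In Section 3 we construct a two-stage window that replaces $\log n$ by $\log\log n$ outside a small set of points, uniformly over densities with a given bound. It retains the efficiency of the Krieger–Pickands estimator wherever their assumptions hold. In Section 4 we show that no estimator improves on the order $\log\log n$ even at a small fixed proportion of the points, and that the Gaussian kernel behaves differently.

Several of our tools come from elsewhere. The second stage is a rule of Lepski's type. Poissonization and mixtures of windows appear in Krieger and Pickands (1981). The connection between spherical means and waves is classical (John (1955)), and Agranovsky and Quinto (1996) studied the centers at which all spherical means vanish. The determinant argument in Lemma 3.1 is familiar from sequential linear prediction; see Abbasi-Yadkori, Pál and Szepesvári (2011). Describing a large set through a small subset is the idea behind sample compression (Floyd and Warmuth (1995)) and the counting method of Kleitman and Winston (1982). The new step is to compress, through the wave equation, the set of points at which the bias is very small.

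**2. Discussion of the results.** Fix integers $k\ge1$, $m\ge0$ and $l\ge1$, and let

$$K(x)=p(|x|^2)(1-|x|^2)^m\,1\{|x|\le1\},\tag{2.1}$$

where $p$ is the unique polynomial of degree less than $l$ for which $\int K=1$ and $\int|x|^{2i}K(x)\,dx=0$, $1\le i<l$. With $l=1$, the choices $m=0$ and $m=1$ give the uniform and Epanechnikov kernels. Larger $l$ gives kernels of order $2l$. Except in Theorem 4.4, $K$ has the form (2.1).

Write $K_r(x)=r^{-k}K(x/r)$, and similarly for other functions. Let

$$\hat f_r(x)=\frac1n\sum_{i=1}^nK_r(x-X_i),\qquad B_r(x;f)=\sup_{0<s\le r}|K_s*f(x)-f(x)|.\tag{2.2}$$

We use $B_r(x;G)$ in the same sense for any bounded function $G$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R^k)$. The risk of the ideal window is

$$R_n(x;f)=\inf_{0<r\le1}\Big\{B_r(x;f)^2+\frac{f(x)\|K\|^2}{nr^k}\Big\}.\tag{2.3}$$

This is the density version of the benchmark of Lepski, Mammen and Spokoiny (1997). Under the assumptions of Krieger and Pickands it is asymptotic to their minimal mean squared error. The supremum in (2.2) keeps the ideal window from exploiting a radius at which the bias happens to cross zero. Devroye and Lugosi (2000) showed, for $L_1$ error, that an unrestricted local choice cannot be matched. The benchmark does profit from all cancellation of $f$ over spheres about $x$.

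An estimator is any measurable function of $x$ and the sample, and $\operatorname{MSE}(x;f)$ denotes its mean squared error at $x$. Let $\mathcal F$ be the class of densities that vanish off $\mathbb I=[0,1]^k$ and lie between $1/2$ and $3/2$ on $\mathbb I$. Define the price $\pi_n(\varepsilon)$ as the infimum of the numbers $\lambda$ for which some estimator satisfies

$$\operatorname{vol}\{x\in\mathbb I:\operatorname{MSE}(x;f)>\lambda R_n(x;f)\}\le\varepsilon\quad\text{for every }f\in\mathcal F.$$

We will show that, for each fixed $\eta\in(0,1)$,

$$\pi_n(\varepsilon)\asymp\log\log n+\log(1/\varepsilon),\qquad 1/n\le\varepsilon\le1-\eta.\tag{2.4}$$

Thus the order $\log n$ is forced only on sets of polynomially small volume, whereas the order $\log\log n$ can be forced on 99 percent of the cube.

The upper bound is attained by $\hat f_{\hat r}(x)$, where the radius $\hat r$ depends on $x$ and the data. For one such rule and every bounded density on $\mathbb R^k$,

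$$\operatorname{MSE}(x;f)=O\{R_n(x;f)\log\log n\}\quad\text{for almost every }x\text{ with }f(x)>0.\tag{2.5}$$

No sequence of estimators achieves (2.5) with $o$ in place of $O$.

Here is the idea. A rule of Lepski's type tests, at each dyadic radius, whether halving the radius changes the estimate. It needs high thresholds only to protect the points whose ideal radius is much larger than the radius under test. Each such point imposes a long list of linear constraints on $f$. We show that the constraints at a small subset of these points nearly imply those at the others. There are few enough small subsets to try them all against the data. This locates most of the points that need protection, and low thresholds can be used at the rest.

We make no claim about sharp constants, and the search over subsets is too large to be practical. On the exceptional set, our only guarantee is Theorem 3.6.

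**3. Main results.** Constants $c,C>0$ depend only on $K$ unless otherwise stated. Since $K$ is a polynomial on the unit ball and zero outside,

$$\|K-K(\cdot+h)\|^2\le C|h|,\qquad \int|K_r-K|\le C(r-1)\quad(1\le r\le2).\tag{3.1}$$

Let $P$ be a large number, and put

$$\delta=P^{-14},\qquad T=\lceil\delta^{-3(k+2)^2}\rceil,\qquad N=T^k.$$

Let $\Gamma$ be a translate of the grid $\{0,3,\dots,3(T-1)\}^k$. Put $\phi=K-K_{1/2}$, $\phi_y=\phi(\cdot-y)$ and $\psi=\phi*\rho_\delta$, where $\rho$ is a fixed smooth radial probability density supported in the unit ball. By (3.1), $\|\phi-\psi\|^2\le C\delta$.

Let $U_t$ be the wave operator, which multiplies the Fourier transform by $\cos(t|\xi|)$. It is a contraction on $L_2$, it enlarges supports by at most $t$, and

$$2U_tU_u=U_{t+u}+U_{|t-u|}.\tag{3.2}$$

Put $\psi_{y,t}=(U_t\psi)(\cdot-y)$. For a finite list $Z$ of points of $\Gamma$, with repetitions allowed, define

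$$A_zv=\sum_{t=1}^T\langle\psi_{z,t},v\rangle\psi_{z,t},\qquad\Sigma_Z=I+\sum_{z\in Z}A_z,$$

$$v_{Z,y}=\phi_y-\frac2T\sum_{t=1}^TU_t(I-\Sigma_Z^{-1})\psi_{y,t}.\tag{3.3}$$

The functions $v_{Z,y}$ are bounded and compactly supported. Call $Z$ *short* if it has at most $N/\sqrt T$ terms.

LEMMA 3.1. *There are constants $C_1$ and $b$ such that, for all large $P$, the number $L=P^b$ is at least $3T$ and the following hold.*

(i) *For every $S\subset\Gamma$ there is a short list $Z$ of points of $S$ with $\|v_{Z,y}\|^2\le C_1\delta$ for all $y\in S$.*

(ii) *If $Z$ is short, $G$ is bounded, and $B_L(z;G)\le1/L$ for all $z\in Z$, then $|\langle\phi_y-v_{Z,y},G\rangle|\le\delta$ for all $y\in\Gamma$.*

PROOF. The Fourier transform of $\psi$ is a function $\hat\psi(\omega)$ of $\omega=|\xi|$. Since $\rho$ is smooth,

$$|\hat\psi(\omega)|^2\omega^{k-1}\le C(1+\delta\omega)^{-k-1}\omega^{k-1}\le C\delta^{-k-1}(1+\omega)^{-2}.$$

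The functions $\cos t\omega$, $t=1,2,\dots$, are orthogonal on every interval of length $2\pi$. Plancherel's formula in polar coordinates therefore gives

$$\Big\|\sum_{t\ge1}a_t\psi_{y,t}\Big\|^2\le\beta\sum_{t\ge1}a_t^2,\qquad\beta=C\delta^{-k-1}\ge1.\tag{3.4}$$

In particular $A_y$ has norm at most $\beta$.

Start with the empty list. As long as some $y\in S$ satisfies

$$\operatorname{tr}(\Sigma_Z^{-1}A_y)=\sum_{t=1}^T\langle\psi_{y,t},\Sigma_Z^{-1}\psi_{y,t}\rangle>\delta T,$$

append it to $Z$. The eigenvalues of $\Sigma_Z^{-1/2}A_y\Sigma_Z^{-1/2}$ lie in $[0,\beta]$, and $\log(1+u)\ge u/(2\beta)$ on that interval. So each step increases $\log\det\Sigma_Z$ by at least $\delta T/(2\beta)$.

We next bound the determinant from above. All the $\psi_{z,t}$ with $t\le T$ are supported in a union of $d\le(8T/h)^k$ disjoint cubes of side $h=\delta^{k+3}$. Let $\Pi$ be the projection on the span of their indicators. Since $\|\nabla\psi_{z,t}\|\le C/\delta$, Poincaré's inequality gives

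$$\|(I-\Pi)\psi_{z,t}\|^2\le Ch^2\delta^{-2}\le\delta/(4\beta).$$

After $p$ steps, the eigenvalues of $\Sigma_Z-I$ are at most $p\beta$. The $d$ largest have sum at least $\operatorname{tr}\{\Pi(\Sigma_Z-I)\}$, so the others have sum at most $pT\delta/(4\beta)$. Hence

$$\frac{p\delta T}{2\beta}\le\log\det\Sigma_Z\le d\log(1+p\beta)+\frac{p\delta T}{4\beta}.$$

It follows that

$$p\le CT^{k-1}\delta^{-(k+2)^2}\log(1+p\beta)\le CT^{k-2/3}\log(1+pT).$$

For large $P$ this fails at $p=\lceil T^{k-1/2}\rceil$. Thus the procedure stops with a short list.

Write $e_t=\Sigma_Z^{-1}\psi_{y,t}$. For the final list and $y\in S$ we have $\sum_t\|e_t\|^2\le\delta T$, because $\Sigma_Z\ge I$. By (3.2),

$$v_{Z,y}=(\phi_y-\psi_{y,0})-\frac1T\sum_{t=1}^T\psi_{y,2t}+\frac2T\sum_{t=1}^TU_te_t.$$

The squared norms of the three terms are at most $C\delta$, $\beta/T\le\delta$ and $4\delta$. This proves (i).

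For any short $Z$ and any $y\in\Gamma$, (3.2) and (3.3) give

$$\phi_y-v_{Z,y}=\frac1T\sum_{z\in Z}\sum_{t,u=1}^T\langle\psi_{z,u},e_t\rangle(\psi_{z,t+u}+\psi_{z,|t-u|}).$$

Each inner product is at most $\|\phi\|^2$ in absolute value. By Lemma A.2 of the Appendix,

$$|\langle\phi_y-v_{Z,y},G\rangle|\le CT^{k+1+b_0}\max_{z\in Z}B_{3T}(z;G).$$

Since $T$ is at most a fixed power of $P$, (ii) holds for a large enough $b$. ∎

LEMMA 3.2. *Let $G$ be bounded. Let $Y_0,Y_1,Y_2$ be independent copies of a random linear functional $Y$ on bounded compactly supported functions. Suppose that*

$$EY(v)=\langle v,G\rangle,\qquad\operatorname{Var}Y(v)\le P\|v\|^2,$$

*and that $Y$ takes independent values on functions with disjoint supports. Put $g(y)=\langle\phi_y,G\rangle$ and*

$$S=\{y\in\Gamma:B_L(y;G)\le1/L\},\qquad S'=\{y\in\Gamma:|g(y)|\ge1\}.$$

*For large $P$ there is a set $\hat S\subset\Gamma$, computed from $Y_0,Y_1,Y_2$ without knowledge of $G$, such that*

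$$E\#(S\setminus\hat S)+E\#(S'\cap\hat S)\le CN/P.$$

PROOF. For each short list $Z$ form the candidate set

$$F_Z=\{y\in\Gamma:\|v_{Z,y}\|^2\le C_1\delta,\ |Y_0(v_{Z,y})|\le P^{-2}\}.$$

Let $\chi(u)$ be the point of $[-P^3,P^3]$ nearest to $u$, and put $V(y)=\chi(Y_1(\phi_y))\,\chi(Y_2(\phi_y))$. Accept a candidate $F$ if $\sum_{y\in F}V(y)\le2N/P^2$.

Begin with $\hat S$ empty. While some accepted candidate has more than $N/P$ points outside $\hat S$, add to $\hat S$ the first such candidate in a fixed order. In the end $\hat S$ is a union of at most $P$ accepted candidates, and every accepted candidate has at most $N/P$ points outside it.

Let $\zeta(y)=EV(y)=\{E\chi(Y(\phi_y))\}^2$. The noise $\xi=Y(\phi_y)-g(y)$ has $E\xi^2\le CP$. So, for $|u|\le1$,

$$|E\chi(u+\xi)-u|\le E|\xi|1\{|\xi|>P^3/2\}\le CP^{-2}.$$

Since $\chi$ is monotone, we obtain

$$0\le\zeta\le P^6,\qquad\zeta\ge\tfrac12\ \text{on }S',\qquad\zeta\le CP^{-4}\ \text{where }|g|\le2P^{-2}.\tag{3.5}$$

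The $V(y)$ are independent of one another and of $Y_0$. Condition on $Y_0$ and apply Hoeffding's inequality. Outside an event of probability at most

$$2(N+1)^{N/\sqrt T}\exp\{-N/(2P^{16})\}\le1/P,$$

every candidate satisfies

$$\Big|\sum_{y\in F}\{V(y)-\zeta(y)\}\Big|\le N/P^2.\tag{3.6}$$

Each accepted candidate then contains at most $6N/P^2$ points of $S'$, so $\#(S'\cap\hat S)\le6N/P$.

Now let $Z$ be the list that Lemma 3.1(i) gives for $S$. Whenever $\|v_{Z,y}\|^2\le C_1\delta$, Lemma 3.1(ii) and Chebyshev's inequality give

$$\Pr\{|Y_0(v_{Z,y})-g(y)|>P^{-2}/2\}\le CP^5\delta=CP^{-9}.$$

On $S$ we have $|g|\le2/L\le\delta$, so $E\#(S\setminus F_Z)\le CNP^{-9}$. A point with $|g|>2P^{-2}$ belongs to $F_Z$ with probability at most $CP^{-9}$. By (3.5),

$$E\sum_{y\in F_Z}\zeta(y)\le CN(P^{-4}+P^6P^{-9})\le CNP^{-3}.$$

By Markov's inequality and (3.6), $F_Z$ is accepted with probability at least $1-C/P$. In that case $\#(S\setminus\hat S)\le\#(S\setminus F_Z)+N/P$. The excluded events contribute at most $CN/P$ to the expectations. ∎

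LEMMA 3.3. *Let $n$ be large, $\Lambda\ge\log n$, $P=\Lambda^4$, $L=P^b$, $0<r\le1/L$ and $\sigma^2=1/(nr^k)$. There is a measurable rule, based on $X_1,\dots,X_n$, that flags some points of $\mathbb R^k$ and has the following property. For each density $f\le\Lambda$ there is a set, meeting every unit cube in volume at most $C\Lambda^{-4}$, outside which*

(a) *if $|K_r*f(x)-K_{r/2}*f(x)|\ge\sigma$, then $x$ is flagged with probability at least $1-n^{-5}$;*

(b) *if $B_{Lr}(x;f)\le\sigma/L$, then $x$ is flagged with probability at most $n^{-5}$.*

PROOF. Let $q=\lceil48\log n\rceil$. Extend the sample to an infinite sequence, and cut off $3q$ consecutive batches whose sizes are independent Poisson variables with mean $\mu=n/(6q)$. The batches are independent Poisson processes with intensity $\mu f$. Each defines a functional

$$Y(v)=(\sigma\mu r^k)^{-1}\sum v(X_i/r).$$

With $G(y)=f(ry)/\sigma$, its mean is $\langle v,G\rangle$ and its variance is at most $6q\Lambda\|v\|^2\le P\|v\|^2$. The hypotheses of (a) and (b) are the conditions defining $S'$ and $S$ at $y=x/r$.

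Tile the $y$-space by half-open cubes of side $3T$. For each $y$, let $\Gamma$ be the intersection of its cube with $y+3\mathbb Z^k$. Apply Lemma 3.2 to this grid with three of the batches, and vote to flag $x$ if $y\notin\hat S$. Let $e(x)$ be the probability that the vote is wrong under the hypothesis of (a) or (b), and let $e(x)=0$ if neither holds.

The average of $e$ over each grid is at most $C/P$, and hence so is its average over each cube. In the $x$-space the cubes have side $3Tr\le1$. So $\{e>1/4\}$ meets every unit cube in volume at most $C/P$.

Outside this set, the majority of the $q$ independent votes is wrong with probability at most $\exp(-q/8)\le n^{-6}$. The batches need more than $n$ observations with probability at most $\exp(-n/6)$, and in that case we flag everything. To remove the auxiliary randomization, take the decision that is more probable given the sample. This at most doubles the error probability. ∎

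We can now define the window. Let $\log n\le\Lambda\le n$, take $L$ as in Lemma 3.3, and put

$$\tau=\log\Lambda,\qquad r_j=2^{-j},\qquad\sigma_j^2=1/(nr_j^k).$$

Let $J$ be the largest integer with $\tau\sigma_J^2\le1$, and let $s$ be the least integer with $2^s\ge L^3$. Fix $x$, and let $N_j$ be the number of observations within distance $r_j$ of it. For $0\le j\le J$ put

$$\hat f_j=\hat f_{r_j}(x),\qquad\hat d_j=\hat f_{r_j}(x)-\hat f_{r_{j+1}}(x),\qquad d_j=E\hat d_j,$$

$$\theta_j=C_2\sigma_j\{\tau(1+N_j\sigma_j^2)\}^{1/2}.$$

The constant $C_2\ge2$ is chosen so that, for every density,

$$\Pr\{|\hat f_j-E\hat f_j|>\theta_j\ \text{ or }\ |\hat d_j-d_j|>\theta_j\}\le L^{-12k}.\tag{3.7}$$

This is possible by the inequalities of Bernstein and Chernoff. Outside an event of probability $5e^{-u}$, both deviations are at most $C\sigma_j^2\{(uEN_j)^{1/2}+u\}$, and $EN_j\le2N_j+2u$. Take $u=12k\log L+2\le C\tau$ and use $\tau\sigma_j^2\le1$.

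Let $n'$ be the largest power of $2$ not exceeding $n$. The rule has three steps.

1. Flag every level $j<s$. Flag a level $j\ge s$ if the rule of Lemma 3.3, applied to the first $n'$ observations with $r=r_j$, flags $x$.
2. Call a level $j<J$ *significant* if it is flagged and $|\hat d_j|>2\theta_j$. Let $\hat\jmath$ be one more than the largest significant level, or $0$ if there is none.
3. Let $\tilde r$ be any preliminary radius, which may depend on $x$ and the data. With $D_j=|\hat d_j|+2\theta_j$, put

$$\hat r=\begin{cases}\tilde r&\text{if }|\hat f_{\tilde r}(x)-\hat f_{\hat\jmath}|\le3D_{\hat\jmath},\\ r_{\hat\jmath}&\text{otherwise.}\end{cases}\tag{3.8}$$

THEOREM 3.4. *Let $n\ge n_0(K)$ and $\log n\le\Lambda\le n$. Let $f\le M$ be a density on $\mathbb R^k$, where $1\le M\le\Lambda$. There is a set $\mathcal N$, depending only on $f$, $\Lambda$ and $n'$ and meeting every unit cube in volume at most $\Lambda^{-2}$, such that for $x\notin\mathcal N$*

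$$E\{\hat f_{\hat r}(x)-f(x)\}^2\le CM^2\inf_{0<r\le1}\Big\{B_r(x;f)^2+\frac{\log\Lambda}{nr^k}\Big\}.\tag{3.9}$$

PROOF. Let $\mathcal N$ be the union of the exceptional sets of Lemma 3.3 over $s\le j\le\log_2n'$. Its volume in a unit cube is at most $C\Lambda^{-4}\log n\le\Lambda^{-2}$. Fix $x\notin\mathcal N$. Write $B_r=B_r(x;f)$, and let $R$ be the infimum in (3.9).

Let $i$ be the least $j\in\{0,\dots,J\}$ with $B_{r_j}^2\le\tau\sigma_j^2$, or $J$ if there is none. Then

$$\tau\sigma_i^2\le2^kR,\qquad B_{r_i}^2\le CM^2\tau\sigma_i^2.\tag{3.10}$$

The first inequality is clear if $i=0$. If $i>0$, the first term in the infimum is at least $\tau\sigma_{i-1}^2$ for $r\ge r_{i-1}$, and the second is at least that large for $r\le r_{i-1}$. The second inequality needs proof only when no $j$ qualifies. It then follows from $B_r\le CM$ and $\tau\sigma_J^2>2^{-k}$.

We claim that

$$\Pr\{j\text{ is significant}\}\le2^{-4k(j-i)},\qquad i\le j<J.\tag{3.11}$$

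For these $j$ we have $|d_j|\le2\sqrt\tau\sigma_i\le\theta_j$. So (3.7) bounds the probability by $L^{-12k}$, which suffices if $j-i<s$. If $j-i\ge s$, then

$$B_{Lr_j}\le B_{r_i}\le\sqrt\tau\,\sigma_i\le\sqrt\tau\,L^{-3/2}\sigma_j\le\sigma_j/L.$$

By Lemma 3.3(b), the level is flagged with probability at most $(n')^{-5}\le n^{-4}\le2^{-4kj}$. This proves (3.11).

Let $\Omega$ be the event that all levels $j<i$ with $|d_j|\ge2\sigma_j$ are flagged. Lemma 3.3(a) gives $\Pr(\Omega^c)\le Jn^{-4}\le\sigma_i^2$. Put

$$\xi_j=|\hat f_j-E\hat f_j|+|\hat d_j-d_j|+\theta_j,\qquad\mathcal E_j=|\hat f_j-f(x)|+D_j.$$

Since $EN_j\le CM\sigma_j^{-2}$ and $\sigma_j\le1$, the formula for the fourth moment of a sum gives $(E\xi_j^4)^{1/4}\le C(M\tau)^{1/2}\sigma_j$.

For every $j$ we have $\mathcal E_j\le3B_{r_j}+2\xi_j$. On $\Omega$, a level with $\hat\jmath\le j<i$ has either $|\hat d_j|\le2\theta_j$ or $|d_j|<2\sigma_j\le\theta_j$. In both cases $|\hat d_j|\le2\xi_j$. Summing these increments when $\hat\jmath<i$, we find that always

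$$\mathcal E_{\hat\jmath}\le3B_{r_i}+6\sum_{j\le i}\xi_j+2\sum_{j>i}\xi_j1\{\hat\jmath=j\}+CM1_{\Omega^c}.$$

If $\hat\jmath=j>i$, then $j-1$ is significant. By (3.11) and the Cauchy–Schwarz inequality,

$$(E\xi_j^21\{\hat\jmath=j\})^{1/2}\le C(M\tau)^{1/2}\sigma_i\,2^{k(j-i)/2}\,2^{-k(j-1-i)}.$$

Both sums are therefore geometric, and Minkowski's inequality with (3.10) gives $E\mathcal E_{\hat\jmath}^2\le CM^2R$. Finally, $|\hat f_{\hat r}(x)-f(x)|\le3\mathcal E_{\hat\jmath}$ by (3.8). ∎

COROLLARY 3.5. *With $\Lambda=\log_2(2n')$, the estimator $\hat f_{\hat r}$ satisfies* (2.5) *for every bounded density on $\mathbb R^k$.*

PROOF. For large $\nu$, all $n$ with $n'=2^\nu$ share one exceptional set. Its volume in a unit cube is at most $(\nu+1)^{-2}$. By the Borel–Cantelli lemma, almost every $x$ satisfies (3.9) for all large $n$. Moreover $\log\Lambda\sim\log\log n$. ∎

The next result has no exceptional set.

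THEOREM 3.6. *Suppose that, at a point $x$, $K_r*f(x)-f(x)\sim\gamma r^{2l}$ as $r\to0$, with $\gamma\ne0$. Suppose also that $\hat f_{\tilde r}(x)-f(x)=O_p(n^{-2l/(k+4l)})$. Then $\Pr(\hat r=\tilde r)\to1$.*

PROOF. By (3.7), with probability tending to one both deviations are at most $\theta_j$ at every level. We work on that event. Choose $j_0$ so that, for $j\ge j_0$,

$$|d_j|\ge\tfrac12|E\hat f_j-f(x)|\ge\tfrac14|\gamma|r_j^{2l}.$$

For large $n$ we have $j_0<\min(s,J)$, and $\theta_{j_0}\to0$ surely. So $j_0$ is significant and $\hat\jmath>j_0$.

For $j\ge j_0$ we have $D_j\ge|d_j|+\theta_j$. Therefore

$$|\hat f_j-f(x)|\le2D_j,\qquad D_j\ge\tfrac14|\gamma|r_j^{2l}+\Big(\frac{\tau}{nr_j^k}\Big)^{1/2}\ge c_\gamma\Big(\frac\tau n\Big)^{2l/(k+4l)}.$$

Since $\tau\to\infty$, we have $|\hat f_{\tilde r}(x)-f(x)|\le D_{\hat\jmath}$ with probability tending to one. Then (3.8) selects $\tilde r$. ∎

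REMARK. Take the uniform kernel, and let $f$ have a second-order expansion at $x$, with $f(x)>0$ and nonzero Laplacian. With $r=n^{-1/(k+8)}$, the statistics $\hat f_r(x)$ and $4\{\hat f_r(x)-\hat f_{r/2}(x)\}/(3r^2)$ are consistent for $f(x)$ and $\gamma$. Let $\tilde r$ be the resulting estimate of the optimal radius $r^*$. Krieger and Pickands (1981, equation (2.17)) showed that $n^{2/(k+4)}\{\hat f_{\tilde r}(x)-\hat f_{r^*}(x)\}\to0$ in probability. By Theorem 3.6 the same holds for $\hat r$.

**4. Lower bounds for all estimators.** We begin with a form of the constrained risk inequality of Brown and Low (1996).

LEMMA 4.1. *If $f,f'\in\mathcal F$ and $n\|f-f'\|^2\le4\lambda$, then every estimator satisfies*

$$|f'(x)-f(x)|\le\operatorname{MSE}(x;f')^{1/2}+e^{4\lambda}\operatorname{MSE}(x;f)^{1/2}.$$

PROOF. Under $f$, the likelihood ratio has second moment at most $(1+8\lambda/n)^n\le e^{8\lambda}$. Bound the left side by the sum of the distances from the estimator to $f'(x)$ and to $f(x)$. Take expectations under $f'$ and apply the Cauchy–Schwarz inequality. ∎

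The following arrangement lets different points be difficult at different scales. Let $1/H_0$, $\kappa$ and $D\ge2\kappa$ be powers of $2$. Put $H_j=H_0D^{-j}$, and now let $J$ be the largest integer with $H_{J+1}^k\ge n^{-1/2}$.

The *blocks* of generation $1$ are the dyadic cubes of side $H_1$ in $\mathbb I$. The *core* of a block of side $H_j$ is the concentric cube of side $H_j/\kappa$. The blocks of generation $j+1\le J$ are the dyadic cubes of side $H_{j+1}$ that lie in a block of generation $j$ but outside its core.

Call $x$ *inner* if it lies in a core of some generation $j$, farther than $u_j=H_j/(\kappa\log n)$ from the boundary of that core. In each dyadic subcube of $\mathbb I$ of side at least $H_1$, the inner points fill the proportion

$$(1-2/\log n)^k\{1-(1-\kappa^{-k})^J\}.\tag{4.1}$$

LEMMA 4.2. *Fix an integer $\nu\ge2$ and a density $f_0\in\mathcal F$ that is constant on dyadic cubes of side $H_0$, with values in $(1/2,3/2)$ on $\mathbb I$. Let $q\ge4$ be a power of $2$, let $\kappa=q^{\nu+1}$, and let $D$ be the least power of $2$ above $(\kappa\log n)^{k+4}$. Suppose that $J\ge1$ and $n\ge n_0(K,f_0)$. There is a random density $f\in\mathcal F$, constant on dyadic cubes of side $H_{J+1}$ and with $\|f-f_0\|_\infty\le n^{-1/5}$, such that for every estimator and every inner $x$*

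$$\Pr\{\operatorname{MSE}(x;f)>c(\log q)R_n(x;f)\}\ge1-1/\nu-1/n.$$

PROOF. Put $\lambda=(k/8)\log q$. Since $J\ge1$, we have $\lambda\le\log n$. For a block $Q$ of side $H_j$ and $1\le a\le\nu$, let $Q_a$ be the concentric cube of side $H_jq^{-a}$, and let $|Q_a|$ be its volume. Let $g_{Q,a}$ be $1_{Q_a}-q^{-ak}1_Q$ divided by its norm. It has integral zero, and on $Q_a$ it equals $\{(1-q^{-ak})/|Q_a|\}^{1/2}$.

Choose all $a_Q\in\{1,\dots,\nu\}$ and $\omega_Q\in\{-1,1\}$ independently and uniformly, and set

$$f=f_0+(\lambda/n)^{1/2}\sum_Q\omega_Q\,g_{Q,a_Q}.$$

The perturbation is at most $J\lambda^{1/2}n^{-1/4}\le n^{-1/5}$. The functions $g_{Q,a_Q}$ are orthonormal, because each is constant on all blocks of later generations.

Let $x$ be inner, in the core of a block $Q$ of generation $j$. We first bound $R_n(x;f)$. Let $F$ be the part of $f$ due to generations after $j$. It vanishes on the core, so $K_r*F(x)=F(x)=0$ for $r\le u_j$.

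For $u_j\le r\le1$, condition on all the indices $a_{Q'}$. Then $K_r*F(x)$ is a sum with independent random signs. The functions involved are orthogonal to all functions constant on dyadic cubes of side $H_{j+1}$. By (3.1), averaging $K_r(x-\cdot)$ over these cubes changes it by at most $CH_{j+1}r^{-k-1}$ in squared norm. By Bessel's inequality, the squared coefficients of the signs add up to at most

$$C(\lambda/n)H_{j+1}u_j^{-k-1}\le C(\log n)^{-2}(nH_j^k)^{-1}.$$

Hoeffding's inequality gives $|K_r*F(x)|\le(nH_j^k)^{-1/2}$, except with probability $2\exp\{-c(\log n)^2\}$. Apply this to the $O(n\log n)$ radii $u_j(1+1/n)^i\le1$. By (3.1), $K_r*F(x)$ changes by at most $C/n$ between consecutive radii. Hence, with probability at least $1-1/n$,

$$\sup_{r\le1}|K_r*F(x)|\le2(nH_j^k)^{-1/2}.$$

The function $f-F$ is constant on $Q_{a_Q}$, which contains the ball of radius $H_jq^{-a_Q}/4$ about $x$. Using that radius in (2.3), we obtain on the same event

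$$R_n(x;f)\le C/(n|Q_{a_Q}|).\tag{4.2}$$

Now fix all the random choices except $a_Q$, and put $s_a=\{\lambda/(n|Q_a|)\}^{1/2}$. At most one value $a$ of $a_Q$ can give $\operatorname{MSE}(x;f)\le s_a^2/100$. Suppose that $a<a'$ both did. The two densities differ at $x$ by at least $\{(15/16)^{1/2}-1/2\}s_{a'}>0.4s_{a'}$. But Lemma 4.1 bounds this difference by

$$0.1\,s_{a'}(1+e^{4\lambda}q^{-k/2})=0.2\,s_{a'}.$$

So $\operatorname{MSE}(x;f)>\lambda/(100n|Q_{a_Q}|)$ with probability at least $1-1/\nu$. Together with (4.2), this proves the lemma. ∎

THEOREM 4.3. *Let $K$ have the form* (2.1).

(i) *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $n$ and all $\varepsilon\in[1/n,1-\eta]$,*

$$c_\eta\{\log\log n+\log(1/\varepsilon)\}\le\pi_n(\varepsilon)\le C\{\log\log n+\log(1/\varepsilon)\}.$$

(ii) *For every sequence of estimators there is one $f\in\mathcal F$ such that, for almost every $x\in\mathbb I$,*

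$$\limsup_{n\to\infty}\frac{\operatorname{MSE}(x;f)}{R_n(x;f)\log\log n}\ge c.$$

PROOF. The upper bound in (i) is Theorem 3.4 with $\Lambda=\max(\log n,1/\varepsilon)$.

For the lower bound take $f_0=1$ on $\mathbb I$ and fix $\nu>2/\eta$. Let $q$ be the largest power of $2$ with $\kappa^k\le(\log n)^{1/2}$. Then $\log q\ge c\nu^{-1}\log\log n$ and $J\ge c\log n/\log\log n$. Thus $J\kappa^{-k}\to\infty$, and (4.1) tends to $1$. By Lemma 4.2 and Fubini's theorem, for any estimator some realization of $f$ has $\operatorname{MSE}>c(\log q)R_n$ on a set of volume greater than $1-\eta$. This proves (i) for $\varepsilon\ge1/\log n$.

For $n^{-c_0}\le\varepsilon<1/\log n$, take $\nu=2$ and the largest $q$ with $\kappa^{-k}\ge4\varepsilon$. If $c_0=c_0(k)$ is small, then $J\ge1$. The expected volume of the same set is at least $\{2-o(1)\}\varepsilon$, and $\log q\ge c\log(1/\varepsilon)$. For $\varepsilon<n^{-c_0}$, use $\pi_n(\varepsilon)\ge\pi_n(n^{-c_0})\ge c\log n$.

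For (ii), list the dyadic subcubes of $\mathbb I$ as $Q^{(1)},Q^{(2)},\dots$, each appearing infinitely often. Start from $f_0=1$. Given $f_{i-1}$, apply Lemma 4.2 to it with $\nu=2$, the first choice of $q$ above, and a large sample size $n_i$. This yields a step density $f_i$, within $n_i^{-1/5}$ of $f_{i-1}$, such that

$$\operatorname{MSE}(x;f_i)>c\,R_{n_i}(x;f_i)\log\log n_i\tag{4.3}$$

on a set $G_i$ filling at least a third of $Q^{(i)}$.

This inequality is stable. If $f\in\mathcal F$ and $\|f-f_i\|_\infty\le\theta<1/2$, then $f\ge(1-2\theta)f_i$. So, at sample size $n_i$,

$$\operatorname{MSE}(x;f)^{1/2}\ge(1-2\theta)^{n_i/2}\{\operatorname{MSE}(x;f_i)^{1/2}-\theta\}.$$

Also, $B_r$ changes by at most $C\theta$, and $R_{n_i}\ge\|K\|^2/(2n_i)$. Hence for small $\theta$, (4.3) holds for $f$ throughout $G_i$ with $c/2$ in place of $c$.

If the $n_i$ grow fast enough, the $f_i$ converge uniformly to an $f\in\mathcal F$ for which this is true for every $i$. The set $\limsup G_i$ fills at least a third of every dyadic subcube of $\mathbb I$. By Lebesgue's density theorem it has full measure. ∎

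The upper bound depends on the kernel through Lemma A.2. Our last result shows that some restriction on the kernel is necessary.

THEOREM 4.4. *Let $K$ be the standard normal density on $\mathbb R^k$, and define $R_n$ and $\pi_n$ as before. For every $\alpha<1/(k+1)$ and all large $n$,*

$$\pi_n(1/3)\ge(\log n)^\alpha.$$

PROOF. Choose a positive $\alpha'\in(\alpha,1/(k+1))$. Then choose an integer $p$ so large that

$$\alpha'\{k+1+(3k+1)/p\}<1,\qquad\alpha'(1-k/p)>\alpha.\tag{4.4}$$

Put $\beta=p/(p+1)$. Constants may now depend on $p$.

There is a real function $g$, whose Fourier transform is integrable and vanishes on the unit ball, such that

$$|g(x)|\le C\exp(-2|x|^\beta),\qquad|g(x)-1|\le C|x|^{2p}.$$

To construct it, follow Ingham (1934). Take $\beta<\beta'<1$ and $w(u)=\prod_{i\ge1}\sin(a_iu)/(a_iu)$, with $a_i=i^{-1/\beta'}$. This function has a compactly supported Fourier transform and is $O\{\exp(-c|u|^{\beta'})\}$. Put $g_0(x)=\cos(Ax_1)\prod_iw(x_i)$ with $A$ large. Finally let $g(x)=\sum_{i=1}^pc_ig_0(ix)$, where $\sum c_i=1$ and $\sum c_ii^{2j}=0$ for $1\le j<p$.

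For every $r>0$,

$$B_r(x;g)\le C\exp(-|x|^\beta),\qquad B_r(x;g)\le C(|x|+r)^{2p}.\tag{4.5}$$

For the first bound, estimate $K_s*g(x)$ by the tails of $K$ and $g$ when $s^2\le|x|$. When $s^2>|x|$, Fourier inversion bounds it by $Ce^{-s^2/2}$. The second bound follows from the moments of $K$.

Let $\lambda=(\log n)^{\alpha'}$. Use the blocks above with $H_0=1$, taking $\kappa$ and $D$ to be the least powers of $2$ above $\lambda^{1+3/p}$ and $\exp(\lambda^{1+1/p})$. By (4.4), $J\kappa^{-k}\to\infty$, so (4.1) tends to $1$. Put $h_j=H_j\lambda^{-1-2/p}$ and $s_j=(nh_j^k)^{-1/2}$. For a block $Q$ of generation $j$ with center $x_Q$, let

$$g_Q(x)=\lambda^{1/2}s_j\,g\{(x-x_Q)/h_j\}/\|g\|,$$

so that $n\|g_Q\|^2=\lambda$. Let the $\omega_Q$ be independent and uniform on $\{0,1\}$, and set

$$F=\sum_Q\omega_Qg_Q,\qquad f=\Big(1+F-\int_{\mathbb I}F\Big)1_{\mathbb I}.$$

Since $\|F\|_\infty\le C\lambda^{1/2}n^{-1/4}$, we have $f\in\mathcal F$.

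Let $x$ be inner, in the core of a block $Q$ of generation $j$, and at distance at least $H_1^{1/2}$ from the boundary of $\mathbb I$. Such points have total volume $1-o(1)$. For $r\le e^{20\lambda}H_1$, the Gaussian tail gives $B_r(x;f)\le B_r(x;F)+1/n$.

By (4.5), the blocks of generation $j'$ with centers at distance at least $dh_{j'}$ from $x$ contribute at most $C\lambda^{1/2}s_{j'}\exp(-d^\beta/2)$ to $B_r(x;F)$. Here $s_{j'}=D^{k(j'-j)/2}s_j$. For the blocks other than $Q$ we may take

$$d=0\quad(j'<j),\qquad d=\tfrac12\lambda^{1+2/p}\quad(j'=j),\qquad d=D^{(j'-j)/2}\quad(j'>j).$$

Their total contribution is therefore at most $e^{-10\lambda}s_j$ for large $n$.

If $\omega_Q=0$, the radius $e^{20\lambda/k}h_j$ gives $R_n(x;f)\le Ce^{-20\lambda}s_j^2$. If $\omega_Q=1$, the radius $\lambda^{-1/p}h_j$ and the second bound in (4.5) give $R_n(x;f)\le C\lambda^{k/p}s_j^2$.

Changing $\omega_Q$ changes $f$ by at most $(\lambda/n)^{1/2}$ in norm. It changes $f(x)$ by at least $c\lambda^{1/2}s_j$, since $\int|g_Q|\le C\lambda^{1/2}s_jh_j^k$. If both values of $\omega_Q$ gave $\operatorname{MSE}\le(\log n)^\alpha R_n$ at $x$, Lemma 4.1 would yield

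$$c\lambda^{1/2}\le C(\log n)^{\alpha/2}(\lambda^{k/(2p)}+e^{-6\lambda}).$$

This contradicts (4.4). So the set where $\operatorname{MSE}>(\log n)^\alpha R_n$ has expected volume at least $1/2-o(1)$, which exceeds $1/3$. ∎

## APPENDIX

Here $K$ has the form (2.1) and $\Delta$ is the Laplacian. Put $\mu=m+2l-1$ and $\Theta(x)=(1-|x|^2)_+^\mu$.

LEMMA A.1. *There is a constant $c_K\ne0$ such that, as distributions,*

$$\partial K_r/\partial r=c_Kr^{2l-1}\Delta^l\Theta_r.\tag{A.1}$$

PROOF. By scaling it suffices to take $r=1$, where the left side is $-\operatorname{div}(xK)$. If $m\ge1$, let $\mathcal V$ consist of the functions $q(|x|^2)(1-|x|^2)^{m-1}$ on the unit ball, with $q$ a polynomial of degree at most $l$. If $m=0$, let it consist of the sums of a function $q(|x|^2)$ on the ball, $\deg q<l$, and a multiple of surface measure on the sphere. In both cases $\mathcal V$ has dimension $l+1$, and differentiation shows that it contains $\operatorname{div}(xK)$ and $\Delta^l\Theta$.

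Integration by parts shows that both distributions annihilate $|x|^{2i}$ for $0\le i<l$. These $l$ conditions are independent on $\mathcal V$. Indeed, in the $l$-dimensional subspace of functions $q(|x|^2)(1-|x|^2)^m$, $\deg q<l$, only zero satisfies them. Hence the two distributions are proportional. Neither is zero, as their Fourier transforms show. ∎

LEMMA A.2. *In the notation of Section* 3, *there is a constant $b_0$ such that, for every bounded $G$, every $z$ and $0\le t\le2T$,*

$$|\langle\psi_{z,t},G\rangle|\le T^{b_0}B_{3T}(z;G).$$

PROOF. By (A.1), $\phi=\Delta^lW_0$, where $W_0=c_K\int_{1/2}^1r^{2l-1}\Theta_r\,dr$. Hence $U_t\psi=\Delta^lW$ with $W=U_t(W_0*\rho_\delta)$. The function $W$ is smooth and radial, and it vanishes for $|x|>2T+2$. By Fourier inversion, its derivatives of order $j$ are at most $C_j\delta^{-k-j}$, uniformly in $t$.

Write $W(x)=\Psi(|x|^2)$. For a smooth even function $F$ on the line,

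$$F'(u)/u=\int_0^1F''(\theta u)\,d\theta.$$

Applying this repeatedly, starting from $F(u)=\Psi(u^2)$, gives $|\Psi^{(j)}|\le C_j\delta^{-k-2j}$ on $[0,\infty)$. Taylor's formula gives

$$\Psi(s)=\frac{(-1)^{\mu+1}}{\mu!}\int_0^\infty(u-s)_+^\mu\,\Psi^{(\mu+1)}(u)\,du.$$

Substituting $u=r^2$ shows that $W$ is a constant multiple of $\int_0^{3T}r^{2\mu+k+1}\Psi^{(\mu+1)}(r^2)\Theta_r\,dr$. Apply $\Delta^l$, use (A.1), and integrate by parts in $r$. The result is

$$U_t\psi=c_K'\int_0^{3T}a'(r)K_r\,dr,\qquad a(r)=r^{k+2m+2l}\,\Psi^{(\mu+1)}(r^2).$$

Since $a(0)=a(3T)=0$, it follows that

$$\langle\psi_{z,t},G\rangle=c_K'\int_0^{3T}a'(r)\{K_r*G(z)-G(z)\}\,dr.$$

As $1/\delta\le T$, the quantity $|c_K'|\int|a'|$ is at most a fixed power of $T$. ∎
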